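# A direct proof of the robust $L_\infty$-induced deconvolution filtering theorem for polytopic linear stochastic systems, with one transpose corrected

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the main theorem of Tabarraie (2013) on peak-to-peak deconvolution filtering. The plant is a linear Itô system with state- and input-dependent noise and constant unknown parameters in a polytope. The theorem turns any solution of a set of linear matrix inequalities (LMIs) into a filter with mean-square stable error dynamics and a prescribed peak-to-peak gain from zero initial state. We average the LMIs and evaluate each of the two resulting quadratic forms at one explicit vector. The slack matrix cancels, and Itô's formula finishes the proof. The argument works for every positive value of the small parameter in the LMIs and gives a gain margin that is uniform over the polytope. One block of the printed LMIs contains a stray transpose, which we remove. An example shows that the theorem is false without this correction.

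**Keywords:** peak-to-peak filtering; deconvolution; multiplicative noise; polytopic uncertainty; slack variables

## 1. Introduction

A deconvolution filter recovers an unknown input, or a combination of the input and the state, from measured outputs. When the input is persistent, a natural measure of accuracy is the induced $L_\infty$, or peak-to-peak, gain to the estimation error. Matrix inequalities bounding this gain were obtained for deterministic systems in [1,2]. Berman and Shaked [3] carried them over to systems with state-multiplicative noise.

For a polytope of plants, a common Lyapunov matrix can be conservative. Slack matrices allow the Lyapunov matrix to vary with the plant. They were introduced for discrete-time stability in [4], and a continuous-time form with a small parameter $\varepsilon$ appears in [5]. Tabarraie [6] combined these ideas, following earlier work on stochastic $H_\infty$ filtering cited there, to obtain an LMI design of robust deconvolution filters. His main filtering result is [6, Theorem 3].

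The proof in [6], the only one we know of, occupies four appendices. It first establishes a gain lemma. It then passes to a slack-variable version by a matrix bound, congruences and Schur complements. Further congruences and a change of variables linearize that version, and the filter is recovered through an identity of transfer functions. Finally, the conditions are reduced to the vertices.

In this paper we start from the final LMIs. The Itô estimate and the averaging over vertices are kept, and the matrix transformations are replaced by two substitutions. No result of [6] is used, and only one $n\times n$ matrix is inverted.

The ingredients have precedents. Treating slack variables as multipliers of terms that vanish on the dynamics is the elementary half of Finsler's lemma, as developed by de Oliveira and Skelton [7]. Gershon and Shaked [8] apply that lemma to stochastic $H_\infty$ problems. Slack matrices with a repeated constant block are used for filter design in [9,10], and a simplified proof of a deterministic slack-variable $H_\infty$ criterion is given in [11]. Lyapunov inequalities for the Euler–Maruyama scheme are studied in [12]. Our contribution is the resulting direct proof of the theorem of [6].

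We prove the theorem with one misprint corrected: the block $\Lambda_7$ of [6, (18)] must contain $\bar T$ in place of $\bar T^T$. This is the form that the derivation in [6] actually yields, and the two forms coincide when $\bar T$ is symmetric. Section 6 shows that the uncorrected LMIs can certify a gain that no filter attains.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $(u,v)$ for a stacked column vector, and $*$ for a block determined by symmetry. Inequalities between symmetric matrices refer to definiteness. An input $\omega$ is *admissible* if it is progressively measurable and $\|\omega\|_\infty^2\triangleq\sup_{t\ge0}E|\omega(t)|^2<\infty$. It is *nonzero* if $\|\omega\|_\infty>0$.

## 2. Problem formulation

Let $\beta$ be a standard scalar Wiener process for the underlying filtration. The plant is the Itô system

$$
\begin{aligned}
dx&=(Ax+B_1\omega)\,dt+(G_1x+G_2\omega)\,d\beta,\\
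y&=C_2x+D_2\omega,\qquad z=C_1x+D_{11}\omega,
\end{aligned}\tag{1}
$$

with state $x\in\mathbb R^n$, admissible input $\omega\in\mathbb R^q$, measurement $y\in\mathbb R^r$ and target $z\in\mathbb R^m$. Its matrices are constant but unknown, and satisfy

$$
(A,B_1,C_1,C_2,D_{11},D_2,G_1,G_2)=\sum_{i=1}^s\alpha_i\,(A_i,B_{1i},C_{1i},C_{2i},D_{11,i},D_{2i},G_{1i},G_{2i})\tag{2}
$$

for some $\alpha_i\ge0$ with $\sum_i\alpha_i=1$. The filter, which may not depend on $\alpha$, is

$$
d\hat x=(A_f\hat x+B_fy)\,dt,\qquad \hat z=C_f\hat x+D_fy,\qquad \hat x\in\mathbb R^n.\tag{3}
$$

In terms of $\xi=(x,\hat x)$ and $\tilde z=z-\hat z$, the error system is

$$
d\xi=(\tilde A\xi+\tilde B\omega)\,dt+(\tilde G_1\xi+\tilde G_2\omega)\,d\beta,\qquad \tilde z=\tilde C\xi+\tilde D\omega,\tag{4}
$$

where

$$
\begin{gathered}
\tilde A=\begin{bmatrix}A&0\\B_fC_2&A_f\end{bmatrix},\quad
\tilde B=\begin{bmatrix}B_1\\B_fD_2\end{bmatrix},\quad
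\tilde G_1=\begin{bmatrix}G_1&0\\0&0\end{bmatrix},\quad
\tilde G_2=\begin{bmatrix}G_2\\0\end{bmatrix},\\
\tilde C=\begin{bmatrix}C_1-D_fC_2&-C_f\end{bmatrix},\qquad \tilde D=D_{11}-D_fD_2.
\end{gathered}\tag{5}
$$

An added index, as in $\tilde A_j$, denotes the value at a vertex of (2).

**Definition 1.** System (4) is *exponentially stable in mean square* (ESMS) if there are $K,\kappa>0$ such that, with $\omega=0$, we have $E|\xi(t)|^2\le Ke^{-\kappa t}|\xi(0)|^2$ for all $t\ge0$ and all $\xi(0)\in\mathbb R^{2n}$.

For a prescribed $\gamma>0$, we seek one filter that achieves two things at every plant in (2). System (4) should be ESMS, and, when $\xi(0)=0$, the index $J_S\triangleq\|\tilde z\|_\infty-\gamma\|\omega\|_\infty$ should be negative for every nonzero admissible $\omega$.

## 3. Main results

Fix a plant and a filter. For vectors $\xi\in\mathbb R^{2n}$ and $w\in\mathbb R^q$, denote the drift, diffusion and output of (4) by

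$$
a=\tilde A\xi+\tilde Bw,\qquad g=\tilde G_1\xi+\tilde G_2w,\qquad \zeta=\tilde C\xi+\tilde Dw.\tag{6}
$$

The only stochastic step is the following estimate, a form of the dissipation argument of [2,3].

**Lemma 1.** Let $V(\xi)=\xi^TQ\xi$ with $Q>0$, and let $\gamma,\lambda>0$ and $\mu,\nu\ge0$. Suppose that for all $\xi$ and $w$,

$$
2\xi^TQa+V(g)+\lambda V(\xi)\le\mu|w|^2,\tag{7}
$$

$$
\gamma^{-1}|\zeta|^2\le\lambda V(\xi)+\nu|w|^2.\tag{8}
$$

Then (4) is ESMS. If $\xi(0)=0$, then $\|\tilde z\|_\infty^2\le\gamma(\mu+\nu)\|\omega\|_\infty^2$ for every admissible $\omega$.

**Proof.** Given in Appendix A.

## 4. Improved robust stochastic $L_\infty$-induced deconvolution filter

Fix $\gamma,\lambda,\varepsilon>0$ and put $c=1+\lambda\varepsilon/2$. The unknowns are a scalar $\mu\in(0,\gamma)$, positive definite matrices $Q_i\in\mathbb R^{2n\times2n}$, and matrices

$$
R_i,\ S_i,\ T,\ \bar A_f\in\mathbb R^{n\times n},\quad \bar B_f\in\mathbb R^{n\times r},\quad C_f\in\mathbb R^{m\times n},\quad D_f\in\mathbb R^{m\times r},
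$$

where $i=1,\dots,s$. Abbreviate

$$
W_i^T=\begin{bmatrix}R_i^T&T\\S_i^T&T\end{bmatrix},\quad
\mathcal A_{ij}=\begin{bmatrix}R_i^TA_j+\bar B_fC_{2j}&\bar A_f\\S_i^TA_j+\bar B_fC_{2j}&\bar A_f\end{bmatrix},\quad
\mathcal B_{ij}=\begin{bmatrix}R_i^TB_{1j}+\bar B_fD_{2j}\\S_i^TB_{1j}+\bar B_fD_{2j}\end{bmatrix},
$$

and define

$$
\Theta_i=\begin{bmatrix}\lambda Q_i&0&\tilde C_i^T\\ *&(\gamma-\mu)I&\tilde D_i^T\\ *&*&\gamma I\end{bmatrix},\tag{9}
$$

$$
\Xi_{ij}=\begin{bmatrix}
Q_i-W_i-W_i^T&cW_i^T+\varepsilon\mathcal A_{ij}&\sqrt\varepsilon\,\mathcal B_{ij}&0\\
*&-Q_i&0&\sqrt\varepsilon\,\tilde G_{1j}^TW_i\\
*&*&-\mu I&\tilde G_{2j}^TW_i\\
*&*&*&Q_i-W_i-W_i^T
\end{bmatrix}.\tag{10}
$$

**Remark 1.** These are the matrices (16)–(18) of [6], with adjacent blocks grouped and most bars omitted. In the notation of that paper, the first three entries of the top row of (10) are

$$
\begin{bmatrix}\Lambda_1&\Lambda_2\\ *&\Lambda_3\end{bmatrix},\qquad
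\begin{bmatrix}\Lambda_4&\Lambda_5\\ \Lambda_6&\Lambda_7\end{bmatrix},\qquad
\begin{bmatrix}\Lambda_8\\ \Lambda_9\end{bmatrix}.
$$

The one difference is that $\Lambda_7=cT+\varepsilon\bar A_f$ here, while $cT^T+\varepsilon\bar A_f$ is printed there. The slip arises in [6, Appendix D]. In the notation of that appendix, the lower right block of $\psi_1=K^TWK$ equals $W_4^TW_3^{-T}W_4$, but it is recorded as $W_4^TW_3^{-1}W_4$.

**Theorem 1** ([6, Theorem 3], with $\Lambda_7$ corrected). Let $\gamma,\lambda,\varepsilon>0$ be arbitrary, and suppose that the unknowns above satisfy

$$
\Theta_i>0,\quad \Xi_{ii}<0\quad(1\le i\le s),\qquad \Xi_{ij}+\Xi_{ji}<0\quad(1\le i<j\le s).\tag{11}
$$

Choose $\delta>0$ with $\Theta_i\ge\delta I$ for all $i$. Then:

(a) $T$ is invertible, so a filter (3) is defined by $C_f$, $D_f$ and

$$
A_f=T^{-1}\bar A_f,\qquad B_f=T^{-1}\bar B_f.\tag{12}
$$

(b) With this filter, (4) is ESMS at every plant in (2). If $\xi(0)=0$, every admissible $\omega$ satisfies

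$$
\|\tilde z\|_\infty^2\le\gamma(\gamma-\delta)\|\omega\|_\infty^2.
$$

In particular, $J_S<0$ whenever $\omega$ is nonzero.

**Proof.** Given in Appendix B.

**Remark 2.** The theorem assumes neither that $\varepsilon$ is small nor that the plant is stable, and it places no spectral condition on $\lambda$. The case $s=1$ is [6, Theorem 2], with the same correction.

## 5. Application to fault reconstruction

Let a sensor fault $f\in\mathbb R^\ell$ enter the measurement as

$$
y=C_2x+D_2\omega+\begin{bmatrix}0\\F_2\end{bmatrix}f,
$$

where $F_2$ is known and invertible. Write $y_1=C_{21}x+D_{21}\omega$ for the $r-\ell$ unaffected outputs. Fix $H=\begin{bmatrix}H_1&F_2^{-1}\end{bmatrix}$ with any $H_1\in\mathbb R^{\ell\times(r-\ell)}$, and use the estimator of [6],

$$
d\hat x=(A_f\hat x+B_fy_1)\,dt,\qquad \hat y=C_f\hat x+D_fy_1,\qquad \hat f=H(y-\hat y).
$$

**Corollary 1.** Suppose that (11) holds after $(C_1,D_{11},C_2,D_2,C_f,D_f)$ is replaced at every vertex by $(-HC_2,-HD_2,C_{21},D_{21},-HC_f,-HD_f)$. Define $A_f,B_f$ by (12). Then, at every plant in (2), the error system is ESMS, and $\|f-\hat f\|_\infty<\gamma\|\omega\|_\infty$ for zero initial state and nonzero admissible $\omega$.

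**Proof.** The choice of $H$ gives $f-\hat f=-H(C_2x+D_2\omega)+H\hat y$. This is the error $\tilde z$ of the substituted problem, so Theorem 1 applies. ∎

For $s=1$ this is [6, Theorem 4], again with the transpose corrected.

## 6. Illustrative example

We now show that the correction in Remark 1 is needed. Let $\Xi'_{ij}$ be (10) with the printed block $\Lambda_7=cT^T+\varepsilon\bar A_f$. Put $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, and consider the stable two-vertex family

$$
\dot x=Ax+\omega,\qquad A=J-\tfrac14I,\qquad y=(x,\omega),\qquad z=\theta x,\qquad \theta\in[-1,1].\tag{13}
$$

**Proposition 1.** For (13), take $\gamma=3$ and $\lambda=1$. For every sufficiently small $\varepsilon>0$, conditions (11) with $\Xi'_{ij}$ in place of $\Xi_{ij}$ are feasible. However, every estimator based on $y$ has peak-to-peak error gain at least $4$ at one of the two vertices.

**Proof.** Given in Appendix C.

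The printed statement therefore fails even if it is read only as asserting that some suitable filter exists. This example plays no part in the proof of Theorem 1.

## 7. Conclusions

With one transpose corrected, the robust deconvolution filtering theorem of [6] follows by averaging its LMIs, evaluating them at two vectors, and applying Itô's formula. The proof is valid for every $\varepsilon>0$ at which the LMIs are feasible. It also yields a uniform strict gain bound and the application to sensor fault reconstruction.

## Appendix A. Proof of Lemma 1

By Itô's formula and (7),

$$
0\le e^{\lambda t}V(\xi(t))\le V(\xi(0))+\mu\int_0^te^{\lambda\tau}|\omega(\tau)|^2\,d\tau+N(t),
$$

where $N$ is a continuous local martingale with $N(0)=0$. Stop along a localizing sequence for $N$, take expectations and apply Fatou's lemma. This gives

$$
E\,V(\xi(t))\le e^{-\lambda t}V(\xi(0))+\frac\mu\lambda\|\omega\|_\infty^2.
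$$

For $\omega=0$, this proves that (4) is ESMS, since $Q>0$. For $\xi(0)=0$, it combines with (8) to give $\gamma^{-1}E|\tilde z(t)|^2\le(\mu+\nu)\|\omega\|_\infty^2$ for every $t$. ∎

## Appendix B. Proof of Theorem 1

(a) The leading block of $\Xi_{11}<0$ gives $W_1+W_1^T>Q_1>0$. Its lower right corner gives $T+T^T>0$, so $T$ is invertible.

(b) By (12), $\mathcal A_{ij}=W_i^T\tilde A_j$ and $\mathcal B_{ij}=W_i^T\tilde B_j$. Fix a plant with weights $\alpha$, and put $Q=\sum_i\alpha_iQ_i>0$, $W=\sum_i\alpha_iW_i$ and $V(\xi)=\xi^TQ\xi$. By (11),

$$
\Theta\triangleq\sum_i\alpha_i\Theta_i\ge\delta I,\qquad
\Xi\triangleq\sum_{i,j}\alpha_i\alpha_j\Xi_{ij}=\sum_i\alpha_i^2\,\Xi_{ii}+\sum_{i<j}\alpha_i\alpha_j(\Xi_{ij}+\Xi_{ji})<0.
$$

The matrices (5) are affine in the plant. Hence $\Theta$ and $\Xi$ are (9) and (10) with the vertex indices erased, where $\mathcal A=W^T\tilde A$ and $\mathcal B=W^T\tilde B$.

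Take any $\xi,w$, with $a,g,\zeta$ as in (6). Let $p=c\xi+\varepsilon a$, an Euler step for the drift $a+\lambda\xi/2$, and evaluate $\Xi$ at

$$
v=(p,\ \xi,\ \sqrt\varepsilon\,w,\ \sqrt\varepsilon\,g).
$$

The terms of $v^T\Xi v$ that contain $W$ add up to

$$
2p^TW^T\big(c\xi+\varepsilon\tilde A\xi+\varepsilon\tilde Bw-p\big)+2\varepsilon\,g^TW^T\big(\tilde G_1\xi+\tilde G_2w-g\big)=0.
$$

What remains is

$$
0\ge v^T\Xi v=V(p)-V(\xi)+\varepsilon V(g)-\varepsilon\mu|w|^2.
$$

Since $V$ is convex,

$$
V(p)-V(\xi)\ge2\xi^TQ(p-\xi)=\varepsilon\big(2\xi^TQa+\lambda V(\xi)\big).
$$

Combining the last two displays and dividing by $\varepsilon$ gives (7).

Next evaluate $\Theta$ at $u=(\xi,w,-\zeta/\gamma)$:

$$
\delta|w|^2\le u^T\Theta u=\lambda V(\xi)+(\gamma-\mu)|w|^2-\gamma^{-1}|\zeta|^2.
$$

This is (8) with $\nu=\gamma-\mu-\delta$, and the middle block of $\Theta\ge\delta I$ shows that $\nu\ge0$. Lemma 1 now gives (b). ∎

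## Appendix C. Proof of Proposition 1

*The lower bound.* Take $\omega(t)=e^{Jt}w_0$ with $|w_0|=1$, so that $\|\omega\|_\infty=1$. Then $x(t)=4(1-e^{-t/4})e^{Jt}w_0$ and $\|x\|_\infty=4$. Both vertices produce the same measurement, and hence the same estimate $\hat z$. The inequality

$$
8=\|2x\|_\infty\le\|x-\hat z\|_\infty+\|-x-\hat z\|_\infty
$$

shows that one of the two errors has norm at least $4$.

*Feasibility.* For a scalar $k>0$ to be chosen, take $\mu=2$, $C_f=0$, $D_f=0$ and

$$
T=S_i=kI+\tfrac12J,\qquad R_i=I+T^T,\qquad Q_i=\begin{bmatrix}(k+1)I&kI\\kI&kI\end{bmatrix},
$$

$$
\bar A_f=-\frac c\varepsilon T^T,\qquad \bar B_f=-T^T\begin{bmatrix}A+\dfrac c\varepsilon I&\ I\end{bmatrix}.
$$

Write $\eta=x+\hat x$. The quadratic form of $\Theta_i$ at $(x,\hat x,w,u)$ is

$$
|x|^2+k|\eta|^2+|w|^2\pm2u^Tx+3|u|^2,
$$

which is positive definite.

All the matrices $\Xi'_{ij}$ coincide. Since $T-T^T=J$, their blocks are

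$$
\begin{gathered}
\Lambda_1=-(k+1)I,\qquad \Lambda_2=-kI-J,\qquad \Lambda_3=-kI,\qquad \Lambda_4=(I+J)(cI+\varepsilon A),\\
\Lambda_5=cJ,\qquad \Lambda_8=\sqrt\varepsilon\,(I+J),\qquad \Lambda_6=\Lambda_7=\Lambda_9=0.
\end{gathered}
$$

Because $G_1=G_2=0$, the last diagonal block in (10) is decoupled, and it equals the first. It therefore suffices to prove negativity on vectors $(p_1,p_2,x,\hat x,\sqrt\varepsilon\,w,0)$. Put $\pi=p_1+p_2$ and

$$
h=\tfrac12x+(I+J)(Ax+w)=-\tfrac34(I-J)x+(I+J)w.
$$

On such a vector, the quadratic form equals

$$
\Phi(p_1,x,w)+2p_1^TJ(c\eta-\pi)-k\big(|\pi|^2+|\eta|^2\big),\tag{C.1}
$$

where

$$
\Phi=-|p_1-x-\varepsilon h|^2+\varepsilon\big(2x^Th-2|w|^2\big)+\varepsilon^2|h|^2.
$$

Now

$$
2x^Th-2|w|^2\le-\tfrac32|x|^2+2\sqrt2\,|x|\,|w|-2|w|^2,
$$

and the right side is negative unless $x=w=0$, because $\tfrac32\cdot2>(\sqrt2)^2$. Thus $\Phi$ is negative definite for every sufficiently small $\varepsilon>0$. It does not depend on $k$. For each such $\varepsilon$, a large $k$ absorbs the cross term in (C.1), so $\Xi'_{ij}<0$. ∎
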